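\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\core}{\mathrm{core}}

\title{When priorities and weights explain the same merging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reliability of some sources can be sought as a priority ordering, or as a vector of weights, under which merging them produces a known result. For priorities, Liberatore characterized the obtainable results by the absence of alternating cycles, provided that the maximally consistent subsets have at most two formulae. This article extends the characterization to subsets of any size and determines its range. It is valid on every subset of the sources if and only if they have a certain augmentation property. The same property is necessary and sufficient for priorities and weights, with the drastic distance, to obtain the same formulae from every subset. Graphs, $\alpha$-acyclic hypergraphs, matroids and the cliques of Meyniel graphs all have it. Under this property, all the finest orderings that retain some given maximally consistent subsets produce the same result, an ordering is found without backtracking, and obtainability is coNP-complete.
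\end{abstract}

\section{Introduction}

Sources of unequal reliability are usually merged in one of two ways. Reliability may be numeric: each source has a weight, and the models at minimal weighted distance from the sources are retained~\cite{revesz,klm}. Or it may be qualitative: the sources are divided in priority classes, which are used to choose among their maximally consistent subsets, or \emph{maxsets}~\cite{brewka,benferhat,nebel,ddl}. Liberatore~\cite{lib} proposed to run these operators backwards. Given formulae $K_1,\ldots,K_m$ and the result $R$ that their merging should have, weights or priorities that produce $R$ are looked for. If they exist, $R$ is \emph{obtainable}.

\begin{example}\label{survey}
Five instruments measure differences in height among four sites $a,b,c,d$. Their reports are $ab$, $bc$, $cd$, $da$ and $ac$. No loop of measurements adds up, so the maxsets are the spanning trees. An inspection leaves two possibilities: the correct reports are either $\{ab,bc,cd\}$ or $\{ac,bc,da\}$. Which priorities among the instruments account for this?
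\end{example}

The two semantics are analyzed separately in~\cite{lib}. Weights are treated for two sources. For priorities, every consistent disjunction of maxsets is proved obtainable when the maxsets are Berge-acyclic. When the maxsets have at most two formulae they form a graph, and such a disjunction is unobtainable exactly when the graph has an alternating cycle. Whether this criterion extends to hypergraphs, and brings the problem in coNP, is left open. So are the approximation of unobtainable results, the uniqueness of the solution and the addition of constraints on it.

The example is outside both cases, since its maxsets have three formulae and are Berge-cyclic. The results of this article settle it as follows:
\begin{itemize}
\item the reports of the two given maxsets can be redistributed into $\{ab,bc,da\}$ and $\{ac,bc,cd\}$; this is the hypergraph form of an alternating cycle, and neither priorities nor weights with the drastic distance produce the result;
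\item starting from a single class, classes are split as long as the two given maxsets remain in the result; this leads to the ordering $\{bc\},\{ab,ac\},\{cd,da\}$;
\item this ordering produces exactly the four maxsets above, and every ordering or weight vector that retains the first two retains all four.
\end{itemize}

The reason is an \emph{augmentation property} of the consistent subsets (Definition~\ref{def-aug}). The main result (Theorem~\ref{main}) is the equivalence of three conditions:
\begin{enumerate}
\item the formulae have the augmentation property;
\item on every subset of them, obtainability by priorities is characterized by the absence of alternating cycles in their hypergraph form;
\item from every subset of them, priorities obtain the same formulae as weights with the drastic distance.
\end{enumerate}
The property holds when the maxsets contain at most two formulae, when they omit at most two, when they are $\alpha$-acyclic, when they are the bases of a matroid and when they are the maximal cliques of a Meyniel graph. Without it, the criterion may fail in either direction. The sufficient condition of Berge-acyclicity is also replaced by a necessary and sufficient one, for all consistent disjunctions of maxsets to be obtainable on all subsets (Theorem~\ref{universal}).

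The central step is Theorem~\ref{finest}: under the augmentation property, all ways of splitting classes as far as possible end with the same result and the same number of classes. Still under this property, an ordering is found with $O(m^3)$ satisfiability tests, obtainability is coNP-complete, and the questions on approximation, uniqueness and constraints are answered.

Several ingredients come from elsewhere. Positive weights that give the same total to all maxsets of one set are studied in social choice, where their existence means that ex-ante and ex-post efficiency coincide~\cite{bms,ers}. Requiring such weights on every subset is an instance of the generalized conservation laws of scheduling theory~\cite{bnm}; with nonnegative weights it is the local pooling condition~\cite{dw}. The decomposition of a weight vector in Lemma~\ref{decomposition} is the adaptive greedy procedure used there, which extends that of Edmonds~\cite{edmonds}. These works go from an objective to a solution, while the problem here goes from a set of solutions to the priorities. For matroids, Theorem~\ref{finest} follows from the distributivity of the lattice of tight sets~\cite{fujishige}. That argument does not apply in general, because the corresponding sets are not closed under intersection. Within belief merging, the closest link between the two semantics is that the disjunction of the results for all weights, with the drastic distance, is the disjunction of all maxsets~\cite{unknown}.

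After the preliminaries, a section deals with weights and the following one with priorities, including the algorithms and their complexity. Unobtainable results are then considered, and some open problems close the article.

\section{Preliminaries}

The formulae to be merged form the set $V=\{K_1,\ldots,K_m\}$. They are propositional and individually consistent, and so is $R$. Formulae from different sources count as different even if equivalent. Elements of $V$ are denoted by $x,y,v$. A \emph{maxset of} $U\subseteq V$ is a maximally consistent subset of $U$; when $U$ is not mentioned it is $V$. The set of formulae of $V$ that are satisfied by a model $I$ is $\sat(I)$.

Every model $I$ of a maxset $M$ has $\sat(I)=M$. Therefore, a disjunction $R$ of maxsets, or \emph{or-of-maxsets}, determines the set $S$ of its disjuncts, and $I\models R$ if and only if $\sat(I)\in S$. The maxsets in $S$ are \emph{selected}, the others \emph{excluded}. The set $S$ is always nonempty, and is called obtainable if $R$ is.

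A \emph{priority ordering} is a partition of $V$ in nonempty classes $P(1),\ldots,P(k)$, the first being the most reliable. Its \emph{prefixes} are the sets $U_i=P(1)\cup\cdots\cup P(i)$ for $1\le i\le k$; by convention, $U_0=\emptyset$. Maxset $N$ is less than maxset $M$ if $N\cap P(i)\supsetneq M\cap P(i)$ for the first class $P(i)$ on which they differ. Merging produces the disjunction of the minimal maxsets. With a single class, all maxsets are minimal.

Given a distance $d$ with nonnegative integer values, the distance vector of a model is $D(I)=(d(I,K_1),\ldots,d(I,K_m))$. Merging with a vector $w$ of positive integer weights retains the models that minimize $w\cdot D(I)$. Positive rational weights give the same results by scaling.

Unless stated otherwise the distance is the \emph{drastic} one: $d(I,K)$ is $0$ if $I\models K$ and $1$ otherwise. With $w(N)=\sum_{x\in N}w(x)$, merging then produces the disjunction of the \emph{heaviest} consistent sets, those that maximize $w(N)$. For positive weights they are maxsets.

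A formula is \emph{obtainable by priorities} or \emph{by weights} if it is equivalent to the result of merging for some ordering or some weights. Obtainability \emph{from $U$} refers to merging only the formulae of a nonempty $U\subseteq V$.

\section{Weighted sum}

The conditions on weights are linear, which allows for any number of sources. The following is a standard use of Farkas' lemma; similar statements are known for weighted voting~\cite{tz} and for lotteries~\cite{ers}.

\begin{lemma}\label{farkas}
For every distance, $R$ is unobtainable by weights if and only if there are models $I_1,\ldots,I_t$ of $R$ and models $J_1,\ldots,J_t$ such that $\sum_j D(J_j)\le\sum_j D(I_j)$ in every component, and either the inequality is strict in some component or some $J_j$ falsifies $R$.
\end{lemma}

\begin{proof}
Let $e(J)$ be $0$ if $J\models R$ and $1$ otherwise. Formula $R$ is obtainable if and only if the following system has a rational solution:
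\begin{equation}\label{system}
w_i\ge1\ \ (1\le i\le m),\qquad w\cdot(D(J)-D(I))\ge e(J)\ \ (I\models R,\ J\text{ arbitrary}).
\end{equation}
By Farkas' lemma, it has none if and only if some nonnegative integers $z_i$ and $y_{IJ}$ satisfy
\[
z+\sum y_{IJ}(D(J)-D(I))=0,\qquad \sum z_i+\sum y_{IJ}\,e(J)>0.
\]
Listing each pair $(I,J)$ exactly $y_{IJ}$ times turns this into the stated condition.
\end{proof}

The upper bound proved in~\cite{lib} for two sources extends to any number of them.

\begin{theorem}\label{wcomplexity}
If distances have polynomially many bits and checking $d(I,K)\le c$ is in $\Sigma^p_i$ or in $\Pi^p_i$, obtainability by weights is in $\Pi^p_{i+1}$, with $m$ part of the input. In particular, it is in {\rm coNP} for the drastic distance and in $\Pi^p_2$ for the Hamming distance.
\end{theorem}

\begin{proof}
By Helly's theorem, if (\ref{system}) has no solution then some $m+1$ or fewer of its inequalities have none. Unobtainability is established by guessing them, computing the distances they contain by binary search with a $\Sigma^p_i$ oracle, and solving a linear program.
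\end{proof}

For the drastic distance, Lemma~\ref{farkas} can be expressed on sets of formulae.

\begin{definition}
A \emph{trade} in $U$ is a list $M_1,\ldots,M_t$ of maxsets of $U$ together with a list $N_1,\ldots,N_t$ of consistent subsets of $U$, such that each formula occurs the same number of times in the two lists. Repetitions are allowed. The trade is \emph{trivial} if the lists coincide up to order. It is \emph{alternating} for $S$ if all $M_j$ are in $S$ and some $N_j$ is not.
\end{definition}

When maxsets are edges of a graph, alternating trades amount to the alternating cycles of~\cite{lib}; this is shown in Section~\ref{cases}.

\begin{lemma}\label{trade}
A set $S$ of maxsets is obtainable by weights if and only if it has no alternating trade.
\end{lemma}

\begin{proof}
The two lists of a trade have the same total weight. If all $M_j$ are heaviest, so are all $N_j$. An obtainable set therefore has no alternating trade.

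If $S$ is unobtainable, take the models of Lemma~\ref{farkas} and let $M_j=\sat(I_j)$ and $N_j=\sat(J_j)$. Every $M_j$ is in $S$, and each formula occurs in the second list at least as often as in the first. Deleting the occurrences in excess gives a trade. If some occurrence is deleted, some $N_j$ is now not a maxset. Otherwise, some $J_j$ falsifies $R$. In both cases some $N_j$ is not in $S$.
\end{proof}

\section{Priority base merging}

\subsection{Properties of maxsets}

A consistent set $M$ \emph{fills} $U$ if $M\cap U$ is a maxset of $U$. The first part of the next lemma is the known equivalence between minimal maxsets and preferred subtheories~\cite{brewka,benferhat}.

\begin{lemma}\label{prefix}
A maxset is minimal according to an ordering if and only if it fills all its prefixes. A consistent set that fills $U$ and $W$ also fills $U\cup W$.
\end{lemma}

\begin{proof}
If $N$ is less than $M$ because of class $i$, then $N\cap U_i\supsetneq M\cap U_i$, and $M$ does not fill $U_i$. Conversely, if $M$ does not fill $U_i$, some maxset $N$ has $N\cap U_i\supsetneq M\cap U_i$. On the first class where they differ, $N$ strictly contains $M$.

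For the second part, a formula of $(U\cup W)\setminus M$ is inconsistent with $M\cap U$ or with $M\cap W$, and therefore with their union.
\end{proof}

\begin{definition}
Given the selected maxsets $S$:
\begin{itemize}
\item a subset of $V$ is \emph{safe} if every member of $S$ fills it;
\item $\cl(S)$ is the family of the consistent sets that fill every safe set;
\item an ordering is \emph{safe} if all its prefixes are, and is \emph{finest} if in addition no safe set lies strictly between $U_{i-1}$ and $U_i$ for any $i$.
\end{itemize}
\end{definition}

Since $V$ is safe, $\cl(S)$ consists of maxsets, and it contains $S$. An ordering is safe exactly when it makes all selected maxsets minimal, and then it makes all of $\cl(S)$ minimal. Every safe ordering can be turned into a finest one by splitting classes.

Safe sets are closed under union by Lemma~\ref{prefix}. Therefore, every $X\subseteq V$ has a largest safe subset, denoted $\core(X)$. They are not closed under intersection: if the maxsets are $\{A,B\}$ and $\{C\}$, both selected, then $\{A,C\}$ and $\{B,C\}$ are safe and $\{C\}$ is not.

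The following is the central definition of the article.

\begin{definition}\label{def-aug}
The set $V$ has the \emph{augmentation property} if the following holds for all lists $M_1,\ldots,M_t$ and $N_1,\ldots,N_t$ of its consistent subsets. If every formula occurs in the second list at least as often as in the first, and some formula more often, then some $M_j$ is consistent with a formula of $(N_1\cup\cdots\cup N_t)\setminus M_j$.
\end{definition}

It depends neither on $R$ nor on a merging semantics, and passes from $V$ to its subsets. It also has a numeric form. A nonempty $U\subseteq V$ is \emph{level} if some positive rational weights on $U$ give total $1$ to every maxset of $U$. For each level set, one such vector $\ell_U$ is fixed and extended by zero outside $U$. Every consistent set $N$ then satisfies:
\begin{equation}\label{level}
\ell_U(N)\le1,\quad\text{with equality if and only if $N$ fills $U$.}
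\end{equation}
The next lemma is the hereditary form of a known duality~\cite[Proposition 3]{ers}.

\begin{lemma}\label{auglevel}
The augmentation property holds if and only if every nonempty subset of $V$ is level.
\end{lemma}

\begin{proof}
Let all nonempty subsets be level, and take two lists as in Definition~\ref{def-aug}. The set $U=N_1\cup\cdots\cup N_t$ contains every $M_j$, and $\sum_j\ell_U(M_j)<\sum_j\ell_U(N_j)\le t$. By (\ref{level}), some $M_j$ is not a maxset of $U$, as required.

If $U$ is not level, the family of all its maxsets is not obtainable from $U$ by weights. By Lemma~\ref{trade}, some trade in $U$ has an $N_j$ that is not a maxset of $U$. Enlarge this set to a maxset of $U$. The two lists now violate the property, because every $M_j$ is a maxset of $U$.
\end{proof}

\subsection{Properties of obtainability}

Let $C(S)$ be the convex cone of the nonnegative real weight vectors for which every member of $S$ is a heaviest consistent set. By (\ref{level}), it contains $\ell_U$ whenever $U$ is safe and level. A \emph{decomposition} of a vector $w$ is an expression
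\[
w=\lambda_1\ell_{W_1}+\cdots+\lambda_r\ell_{W_r},
\]
where $W_1\subsetneq\cdots\subsetneq W_r$ are nonempty safe sets and all $\lambda_i$ are positive. The zero vector has the empty decomposition.

The next three results only need the safe sets to be level. They hold for all $S$ under the augmentation property, but may apply to a particular $S$ without it.

\begin{lemma}\label{decomposition}
Let every nonempty safe set be level. Each $w\in C(S)$ has exactly one decomposition. The heaviest consistent sets for $w$ are those that fill all sets of this decomposition.
\end{lemma}

\begin{proof}
Existence is proved by induction on the size of the support $U=\{x\mid w(x)>0\}$, the case $U=\emptyset$ being immediate. The set $U$ is safe: if some $M\in S$ did not fill it, adding a formula of $U$ to $M\cap U$ would give a consistent set heavier than $M$. Let
\[
\lambda=\min_{x\in U}\frac{w(x)}{\ell_U(x)},\qquad w'=w-\lambda\ell_U .
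\]
The vector $w'$ is nonnegative and its support is strictly contained in $U$. Given $M\in S$ and a consistent set $N$, extend $N\cap U$ to a maxset $N'$ of $U$. Then
\[
w'(N)\le w'(N')=w(N')-\lambda\le w(M)-\lambda=w'(M).
\]
Therefore $w'\in C(S)$. Its decomposition followed by $\lambda\ell_U$ is a decomposition of $w$.

In any decomposition of $w\neq0$, the last set $W_r$ is the support $U$. The vector $w-\lambda_r\ell_U$ is nonnegative and vanishes on some element of $U$, which forces $\lambda_r=\lambda$. Uniqueness follows by induction.

Finally, (\ref{level}) gives $w(N)\le\sum_i\lambda_i$ for every consistent $N$, with equality exactly when $N$ fills all $W_i$. The members of $S$ attain this bound.
\end{proof}

There may be many finest orderings, and they need not have the same classes. They are nevertheless interchangeable.

\begin{theorem}\label{finest}
Let every nonempty safe set be level. For every finest ordering, the minimal maxsets are exactly $\cl(S)$, and the number of classes is the dimension of $C(S)$.
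\end{theorem}

\begin{proof}
Let $U_1,\ldots,U_k$ be the prefixes of a finest ordering, $w=\ell_{U_1}+\cdots+\ell_{U_k}$, and $W$ an arbitrary nonempty safe set. The first step is to show that $\ell_W$ is a linear combination of the $\ell_{U_i}$.

For every positive integer $n$, the vector $w+\ell_W/n$ is in $C(S)$, and therefore has a decomposition. Since the chains of safe sets are finitely many, the same chain $\mathcal D$ is used for infinitely many $n$. The vectors $\ell_U$ with $U\in\mathcal D$ are linearly independent, as their supports are strictly increasing. Since $w+\ell_W/n$ tends to $w$, the coefficients converge along these values of $n$. In the limit,
\[
w=\sum_{U\in\mathcal D}\mu_U\ell_U\qquad\text{with all }\mu_U\ge0 .
\]
The terms with $\mu_U>0$ form a decomposition of $w$. By uniqueness, their sets are $U_1,\ldots,U_k$. Thus $\mathcal D$ is a chain of nonempty safe sets that includes all the prefixes. It includes nothing else, because the ordering is finest. Both $w$ and some $w+\ell_W/n$ are then in the span of the $\ell_{U_i}$, so that
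\[
\ell_W=c_1\ell_{U_1}+\cdots+c_k\ell_{U_k}
\]
for some real numbers $c_i$, possibly negative.

Evaluating this equation on a member of $S$ gives $\sum_i c_i=1$. A minimal maxset $N$ fills every $U_i$ by Lemma~\ref{prefix}, hence $\ell_W(N)=\sum_i c_i=1$. By (\ref{level}), $N$ fills $W$. Since $W$ is arbitrary, $N\in\cl(S)$. Conversely, all members of $\cl(S)$ are minimal because the ordering is safe.

By Lemma~\ref{decomposition}, the vectors $\ell_W$ with $W$ safe generate $C(S)$. The $k$ independent vectors $\ell_{U_i}$ are therefore a basis of its span.
\end{proof}

\begin{corollary}\label{local}
Let every nonempty safe set be level. Both for priorities and for weights, $\cl(S)$ is the least obtainable set of maxsets that contains $S$. In particular, the following are equivalent: $S$ is obtainable by priorities; $S$ is obtainable by weights; $S=\cl(S)$; $S$ has no alternating trade.
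\end{corollary}

\begin{proof}
A finest ordering obtains $\cl(S)$. By Lemmas~\ref{prefix} and~\ref{decomposition}, so do the weights $\sum_i\ell_{U_i}$, which are positive because $U_k=V$. An ordering whose result contains $S$ is safe, so its result contains $\cl(S)$. Weights whose result contains $S$ are in $C(S)$, so their result contains $\cl(S)$ by Lemma~\ref{decomposition}. The condition on trades is Lemma~\ref{trade}.
\end{proof}

The main result can now be stated.

\begin{theorem}\label{main}
The following conditions are equivalent:
\begin{enumerate}
\item $V$ has the augmentation property;
\item for every nonempty $U\subseteq V$, a nonempty set of maxsets of $U$ is obtainable from $U$ by priorities if and only if it has no alternating trade in $U$;
\item for every nonempty $U\subseteq V$, the same formulae are obtainable from $U$ by priorities and by weights with the drastic distance;
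\item for every nonempty $U\subseteq V$, each formula obtainable from $U$ by priorities is obtainable from $U$ by weights with the drastic distance.
\end{enumerate}
\end{theorem}

\begin{proof}
The first condition implies the second by Lemma~\ref{auglevel} and Corollary~\ref{local}, applied with $U$ in place of $V$. The second implies the third by Lemma~\ref{trade}, since both semantics only produce or-of-maxsets. The third implies the fourth. Assume the fourth. The ordering with one class obtains the disjunction of all maxsets of $U$, so some positive weights give the same total to all of them. Every nonempty $U$ is then level, and Lemma~\ref{auglevel} gives the first condition.
\end{proof}

Without the property, each direction of the criterion may fail. The examples use letters for formulae, which is possible because every family of sets, none contained in another, is the family of the maxsets of some formulae~\cite{lib}.

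\begin{example}[obtainable by priorities only; see also \cite{ers}]
Let the maxsets be $\{A,B,E\}$, $\{B,C\}$, $\{C,D\}$ and $\{D,A\}$, all selected. The ordering with one class obtains them. Yet $\{B,C\},\{D,A\}$ can be traded for $\{A,B\},\{C,D\}$, and $\{A,B\}$ is not a selected maxset.
\end{example}

\begin{example}[obtainable by weights only]
Let the maxsets be the pairs in $\{Z,A,B\}$ and the triples in $\{Z,C,D,E\}$. The selected ones are $\{A,B\}$ and the three triples containing $Z$. They are obtained by giving weight $5$ to $A$ and $B$, weight $4$ to $Z$ and weight $3$ to $C$, $D$ and $E$.

A safe set that contains $Z$ contains $A$ and $B$, since $\{A,B\}$ fills it. One that contains $A$ or $B$ contains $C$ or $D$, since $\{Z,C,D\}$ fills it. One that contains $C$ contains $Z$, $D$ and $E$, since $\{Z,D,E\}$ fills it; the cases of $D$ and $E$ are symmetric. The only nonempty safe set is therefore $V$, and the only safe ordering makes all maxsets minimal.
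\end{example}

\subsection{Acyclicity}

Berge-acyclicity is sufficient for all consistent or-of-maxsets to be obtainable~\cite{lib}. When this is required of all subsets, an exact condition can be given. The augmentation property is not assumed in the next theorem.

\begin{theorem}\label{universal}
The following conditions are equivalent, each being required for every nonempty $U\subseteq V$:
\begin{enumerate}
\item every nonempty set of maxsets of $U$ is obtainable from $U$ by priorities;
\item every nonempty set comprising all maxsets of $U$ but one is obtainable from $U$ by priorities;
\item every nonempty set of maxsets of $U$ is obtainable from $U$ by weights;
\item every trade in $U$ is trivial.
\end{enumerate}
They imply that $V$ has the augmentation property and at most $m$ maxsets.
\end{theorem}

\begin{proof}
The first condition implies the second. The third makes every nonempty subset level, so it implies the augmentation property and, by Theorem~\ref{main}, the first.

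The third is derived from the second by induction on $|U|$. It is obvious if $U$ has one maxset. Otherwise, for each maxset $M$ of $U$ take an ordering that excludes only $M$. By Lemma~\ref{prefix}, some prefix $W$ is filled by all maxsets of $U$ except $M$. Since $M$ fills $U$, the set $W$ is a proper subset of $U$, and is level by induction. The nonnegative vector $u_M=\ell_W/(1-\ell_W(M))$ has some value $c_M$ on all other maxsets of $U$ and value $c_M-1$ on $M$. Given $S$, let $e_M$ be $0$ for $M\in S$ and $1$ otherwise. Define
\[
w=\mathbf 1+\sum_M(|M|+e_M)\,u_M ,
\]
where $\mathbf 1$ gives weight one to each formula of $U$. These weights are positive, and each maxset $N$ of $U$ has $w(N)=\sum_M(|M|+e_M)c_M-e_N$. The heaviest ones are exactly those in $S$.

The fourth condition implies the third by Lemma~\ref{trade}, since alternating trades are not trivial. Conversely, take a nontrivial trade and cancel equal sets from its two lists as long as possible. What remains is alternating for the set of the maxsets in its first list, which is then unobtainable by weights.

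Finally, more than $m$ maxsets would have a linear dependence with integer coefficients among their incidence vectors. Applying $\ell_V$ shows that the coefficients add up to zero. The positive and the negative ones would form a nontrivial trade.
\end{proof}

A family of sets, none contained in another, is \emph{$\alpha$-acyclic} if it is the family of the maximal cliques of a chordal graph. Equivalently, it can be listed as $L_1,\ldots,L_r$ so that each $L_j\cap(L_1\cup\cdots\cup L_{j-1})$ with $j>1$ is contained in a single earlier set~\cite{bfmy}. This is weaker than Berge-acyclicity~\cite{fagin}. It holds for example when each source reports an interval for the same quantity.

\begin{corollary}\label{alpha}
If the maxsets are $\alpha$-acyclic, the conditions of Theorem~\ref{universal} hold.
\end{corollary}

\begin{proof}
Induced subgraphs of chordal graphs are chordal, so the maxsets of every $U$ can be listed as above. Each $L_j$ has some formulae that are not in the earlier sets. For $j>1$, its other formulae are a proper subset of an earlier set. Following the list, give equal weights to the new formulae of $L_j$, in such a way that $w(L_j)$ is $1$ if $L_j$ is selected and $1-\varepsilon$ otherwise. For $\varepsilon=0$ all weights are positive by induction, since the old formulae of $L_j$ weigh less than $1$. The weights are continuous in $\varepsilon$, and remain positive for a small rational $\varepsilon>0$. This proves the third condition.
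\end{proof}

\subsection{Specific cases}\label{cases}

For conjunctions of literals, and for tuples under functional dependencies, a set is consistent if all its pairs are. The consistent sets are then the cliques of a graph. A graph is \emph{Meyniel} if each odd cycle of length five or more has at least two chords; chordal and bipartite graphs are examples. Ho\`ang~\cite{hoang} proved that, in every induced subgraph of a Meyniel graph, each node belongs to a stable set that meets all maximal cliques of the subgraph.

\begin{theorem}\label{classes}
The augmentation property holds in each of the following cases:
\begin{enumerate}
\item every maxset contains at most two formulae;
\item every maxset omits at most two formulae;
\item the consistent sets are the independent sets of a matroid;
\item the consistent sets are the cliques of a Meyniel graph.
\end{enumerate}
If the consistent sets are the cliques of a graph with no chordless odd cycle of length five or more, the property holds if and only if the graph is Meyniel.
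\end{theorem}

\begin{proof}
By Lemma~\ref{auglevel}, it is enough to find positive weights on each nonempty $U$ that give the same total to all its maxsets.

In the first case, give weight $2$ to $x$ if $\{x\}$ is a maxset of $U$, and $1$ otherwise. A formula of weight $2$ is in no other maxset of $U$, so each of them weighs $2$.

In the second case, $U$ can be assumed inconsistent. Each of its maxsets is the intersection of $U$ with a maxset of $V$, and therefore omits one or two formulae of $U$. Give weight $2$ to $x$ if $U\setminus\{x\}$ is a maxset of $U$, and $1$ otherwise. A formula of weight $2$ is omitted by no other maxset of $U$, so each of them omits weight $2$.

In the third case, all maxsets of $U$ have the same size.

In the fourth, take for each $x\in U$ a stable set that contains $x$ and meets all maximal cliques of the subgraph induced by $U$. It meets each of them exactly once. The sum of the incidence vectors of these stable sets is positive on $U$ and gives total $|U|$ to every maxset of $U$.

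For the last claim, a graph of that kind that is not Meyniel has an odd cycle of length five or more with exactly one chord. The chord divides it in two chordless cycles, one even and one odd. The odd one is a triangle. Let $U$ be the nodes of the whole cycle. Its maxsets are the triangle and the edges of the even cycle other than the chord. The even cycle is the union of two perfect matchings, which have the same size and the same total weight. Replacing the chord by the triangle makes one of them strictly heavier, for all positive weights. Therefore, $U$ is not level.
\end{proof}

The first case gives back the criterion for graphs. Singleton maxsets cancel from the two lists of a trade, and counting occurrences shows that all remaining sets are edges. Two lists of edges with the same degree at every node split into closed walks that take their edges from the two lists in turn. In an alternating trade some of these walks contain excluded edges, all coming from the second list. Two consecutive excluded edges are then separated by an odd number of selected ones. Conversely, the odd and the even positions of such a walk form an alternating trade. This is the condition of~\cite{lib}, apart from the bound given there on the number of times an edge is crossed.

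\subsection{Algorithm}

By Theorem~\ref{finest}, a split never has to be undone when the augmentation property holds.

\begin{algorithm}\label{split}
The input is $V$ and an or-of-maxsets $R$, with selected maxsets $S$.
\begin{enumerate}
\item Start from the ordering with one class.
\item Take a class $P(i)$ not examined yet, and compute $W=\core(U_i\setminus\{x\})$ for each $x\in P(i)$.
\item If some $W$ differs from $U_{i-1}$, replace $P(i)$ by the two new classes $W\setminus U_{i-1}$ and $U_i\setminus W$, in this order.
\item Repeat from Step 2 until all classes have been examined.
\end{enumerate}
The set $\core(X)$ is computed as follows: as long as $(M\cap X)\cup\{y\}$ is consistent for some $M\in S$ and $y\in X\setminus M$, remove $y$ from $X$.
\end{algorithm}

\begin{theorem}\label{algorithm}
Algorithm~\ref{split} finds a finest ordering with $O(m^3)$ calls to a satisfiability procedure that returns models. Under the augmentation property this ordering obtains $\cl(S)$, and therefore obtains $R$ if any ordering does.
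\end{theorem}

\begin{proof}
If $(M\cap X)\cup\{y\}$ is consistent and $y\notin M$, then $M$ fills no subset of $X$ that contains $y$. The removal of $y$ therefore loses no safe subset. When no removal applies, $X$ is safe. This proves that $\core$ is computed correctly.

Every $W$ in Step 2 contains the safe set $U_{i-1}$. A safe set strictly between $U_{i-1}$ and $U_i$ exists if and only if one of these sets $W$ is larger than $U_{i-1}$. Splitting other classes does not change this condition, so the final ordering is finest.

At most $2m-1$ classes are ever created. Each requires at most $m$ cores, and each core at most $m$ searches for $M$ and $y$. With primes denoting a copy over new variables, a search amounts to finding a model of
\[
R\wedge\bigwedge_{x\in X}(x\rightarrow x')\wedge\bigvee_{y\in X}(\neg y\wedge y').
\]
The last claim follows from Theorem~\ref{finest} and Corollary~\ref{local}.
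\end{proof}

The algorithm never uses the vectors $\ell_U$. Weights seem to require them, and each is defined by a system that may have exponentially many equations. They can be bypassed.

\begin{theorem}\label{weights}
Let $V$ have the augmentation property, and let $S$ be given as a list. An ordering and weights that obtain $\cl(S)$ can be computed in polynomial time with an oracle for the consistency of subsets of $V$. For Horn or Krom formulae no oracle is needed.
\end{theorem}

\begin{proof}
Algorithm~\ref{split} gives a finest ordering, the searches being done by scanning $S$. For each $v\in V$, a safe set $W_v$ containing $v$ is now computed, together with $\ell_{W_v}$.

Let $U$ be the first prefix that contains $v$. Keep a list $\mathcal M$ of maxsets of $U$. Initially it contains $M\cap U$ for every $M\in S$ and, for each $x\in U$, a maxset of $U$ that contains $x$. The set
\[
Q=\{a\in\mathbb R^U\mid a\ge0,\ a(M)=1\text{ for all }M\in\mathcal M\}
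\]
is a polytope that contains $\ell_U$. By linear programming, find a vertex $a$ of $Q$ that maximizes $a(v)$. Its support $W$ contains $v$. Being a vertex, $a$ is the only point of $Q$ with support contained in $W$. Two cases are possible.
\begin{itemize}
\item Every member of $\mathcal M$ fills $W$. Then $W$ is safe and $\ell_W\in Q$, so that $a=\ell_W$. Set $W_v=W$ and stop.
\item Some $M\in\mathcal M$ and $y\in W\setminus M$ make $(M\cap W)\cup\{y\}$ consistent. Extend this set to a maxset $N$ of $U$, add $N$ to $\mathcal M$ and repeat.
\end{itemize}
In the second case $a(N)>1$, so the affine hull of the incidence vectors of $\mathcal M$ gains a dimension. This happens at most $m$ times.

The vector $w=\sum_v\ell_{W_v}$ is positive. By (\ref{level}), its heaviest consistent sets are those that fill all $W_v$, and they include $\cl(S)$. Each prefix $U_i$ is the union of the sets $W_v$ with $v\in U_i$. By Lemma~\ref{prefix}, the heaviest sets fill all prefixes, and by Theorem~\ref{finest} they are in $\cl(S)$.
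\end{proof}

\subsection{Complexity}

\begin{theorem}
Obtainability by priorities is {\rm coNP}-complete when restricted to formulae that have the augmentation property.
\end{theorem}

\begin{proof}
On these inputs it coincides with obtainability by weights, which is in coNP by Theorem~\ref{wcomplexity}. It is coNP-hard for two formulae~\cite{lib}, and two formulae have the property by Theorem~\ref{classes}.
\end{proof}

When all maxsets are listed, the property does not have to be known in advance.

\begin{theorem}
Given the lists of the selected and excluded maxsets of an arbitrary $V$, a polynomial-time algorithm returns one of three answers, always correct: an ordering that obtains $S$; that no such ordering exists; that $V$ lacks the augmentation property.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{split}, checking consistency against the lists. If no excluded maxset is minimal, return the ordering. Otherwise, let $N$ be an excluded minimal maxset.

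The set $N$ fails to fill $W$ if and only if, for some maxset $M$, the set $W$ is disjoint from $N\setminus M$ and meets $M\setminus N$. Therefore, $N\notin\cl(S)$ if and only if $\core(V\setminus(N\setminus M))$ meets $M\setminus N$ for some maxset $M$. This is checked in polynomial time.

If $N\in\cl(S)$, every safe ordering makes $N$ minimal, and $S$ is unobtainable by priorities. Otherwise the conclusion of Theorem~\ref{finest} is false, so some subset of $V$ is not level.
\end{proof}

\subsection{Uniqueness and constraints}

For later mergings, it matters which comparisons between sources are forced by the example and which are an accident of the algorithm. Some comparisons may also be known beforehand.

\begin{theorem}
Let $V$ have the augmentation property, $R$ be obtainable, and $P$ be a finest ordering.
\begin{enumerate}
\item A nonempty set is a prefix of some ordering that obtains $R$ if and only if it is safe. In particular, $x$ is at least as reliable as $y$ in all these orderings if and only if $y\notin\core(V\setminus\{x\})$.
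\item Given some constraints $x\succ y$, meaning that $x$ is to be in an earlier class than $y$, let
\[
X_0=\emptyset,\qquad X_{j+1}=\core(\{y\mid x\in X_j\text{ for every constraint }x\succ y\}).
\]
Some ordering obtains $R$ and obeys the constraints if and only if $X_m=V$.
\item No ordering other than $P$ obtains $R$ if and only if $\core(V\setminus\{x\})=U_{i-1}$ for all $i$ and $x\in P(i)$, and joining any two consecutive classes of $P$ changes the result.
\item The weights that obtain $R$ are unique up to a common factor if and only if $P$ has one class.
\end{enumerate}
\end{theorem}

\begin{proof}
1. An ordering that obtains $R$ is safe. Every nonempty safe set is a prefix of a finest ordering, which obtains $R$. Formula $y$ is in an earlier class than $x$ exactly when some prefix contains $y$ and not $x$.

2. Since $\core$ is monotonic, the sets $X_j$ grow, and are constant from $X_m$ on. If $X_m=V$, the nonempty ones are the prefixes of a safe ordering that obeys the constraints. Refining it to a finest one preserves the constraints and obtains $R$. Conversely, if a safe ordering obeys the constraints, its $j$-th prefix is contained in $X_j$ by induction on $j$.

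3. If $P$ is unique, joining classes changes the result. Moreover, every nonempty safe set is a prefix of $P$ by the first point, which gives the condition on cores. Conversely, assume both conditions. Given a safe $W\neq V$, let $P(i)$ be the first class with a formula $x\notin W$. Then $U_{i-1}\subseteq W\subseteq\core(V\setminus\{x\})=U_{i-1}$. Every safe ordering therefore results from joining consecutive classes of $P$. The first join adds a minimal maxset, and further joins remove none.

4. With one class, $C(S)$ has dimension one. With more, the vectors $\sum_i\lambda_i\ell_{U_i}$ with positive rational coefficients all obtain $R$, and they are not all proportional.
\end{proof}

\section{When the result is unobtainable}

Two of the remedies suggested in~\cite{lib} are changing the semantics and approximating $R$. Under the augmentation property, switching between priorities and weights with the drastic distance never helps. Approximation instead has a canonical solution.

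If $R$ is known to be true, a safe approximation is one that $R$ entails. No result of merging is entailed by $R$ unless $R$ entails the disjunction of all maxsets. This is the only assumption on $R$ in the next theorem.

\begin{theorem}
Let $V$ have the augmentation property, let $R$ entail the disjunction of all maxsets, and let $S$ be the maxsets that are consistent with $R$. Then $\bigvee\cl(S)$ is the strongest obtainable consequence of $R$, both for priorities and for weights. Its maxsets are the sets that occur in the second list of some trade whose first list is in $S$.
\end{theorem}

\begin{proof}
An or-of-maxsets is entailed by $R$ if and only if it includes all of $S$. The first claim is therefore Corollary~\ref{local}.

Let $T$ be the family described in the second claim. Trivial trades give $S\subseteq T$. Since $\cl(S)$ has no alternating trade, $T\subseteq\cl(S)$. Consider a trade whose first list $T_1,\ldots,T_t$ is in $T$, with second list $N_1,\ldots,N_t$. For each $j$ take a trade from $S$ that produces $T_j$, concatenate these trades, and replace $T_1,\ldots,T_t$ by $N_1,\ldots,N_t$ in the second list. The outcome is a trade from $S$, so every $N_j$ is in $T$. By Lemma~\ref{trade}, $T$ is obtainable by weights, and therefore contains $\cl(S)$.
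\end{proof}

Algorithm~\ref{split} finds an ordering for this consequence without changes, since $S=\{\sat(I)\mid I\models R\}$. The hypothesis on $V$ cannot simply be dropped.

\begin{example}
Let $\{A_1,A_2,A_3\}$ and $\{B_1,B_2\}$ be selected, and the six pairs $\{A_i,B_j\}$ excluded. The nonempty safe sets comprise $B_1$, $B_2$ and at least two of the $A_i$. There are three finest orderings, each with a single $A_i$ in its second class. Each removes only the two pairs that contain this $A_i$. Their results are incomparable, and no strongest consequence obtainable by priorities exists.
\end{example}

\section{Conclusions}

Priority base merging compares sets by containment, while weighted merging adds numbers. Under the augmentation property, and with the drastic distance, a single example cannot tell them apart: a result is explained by one exactly when it is explained by the other. The property is also necessary for this to hold on all subsets of the sources. The alternating cycles of~\cite{lib} are thereby identified as the certificates of infeasibility of a linear system, and their extension to hypergraphs is valid on all subsets exactly when the property holds.

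Under the same property the inverse problem needs no search. Classes may be split in any order, and the outcome is always the least obtainable set of maxsets that contains the selected ones.

Some questions are not settled here. No criterion of this kind is given for formulae that lack the property, apart from the results whose safe sets are level, and the complexity of recognizing the property is not determined. The equivalence concerns one example at a time: an ordering and weights that explain the same merging may disagree on the next, and fitting several examples together is a different problem. Finally, Theorem~\ref{weights} goes from a result to weights with polynomially many consistency tests. Whether the augmentation property allows the same in the forward direction, from weights to a heaviest maxset, is left open.

\end{document}
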